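\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pk}{\mathcal{P}^k}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\df}[1]{\textit{#1}}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Utility Selection by Random Binary Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A subject chooses, without error, from $k$ pairs of alternatives. The alternatives are drawn independently from a continuous positive density on a box of bundles, a simplex of lotteries, or a similar polytope of dimension $d\geq 2$. An experimenter fits an increasing utility with values in $[0,1]$ that explains the choices by the largest margin. We show that if the preference has a smooth representation with positive marginal utilities, then the fitted utilities converge on the interior to one cardinal utility, given by an integral over indifference surfaces. The same utility governs what the data reveal. On the interior, a ranking not implied by dominance becomes common to all monotone rationalizations at a sharp threshold: a utility gap of $\frac{d-1}{d+1}(2k)^{-1/(d+1)}\log k$. This gives the exact asymptotic diameter of the set of rationalizations on interior boxes. Smoothness cannot simply be dropped. For a generic continuous and strictly increasing utility, the fitted utilities diverge at every interior point.
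\end{abstract}
\maketitle

\section{Introduction}

Suppose that an experimenter draws pairs of alternatives at random, and that a subject reports which member of each pair he prefers. He makes no mistakes. She assumes that his preference is continuous and transitive, and that more is better. \citet{CEL18} show that rich enough binary choices determine such a preference in the limit, whichever rationalization is picked along the way. They stress that utility is a different matter. A rationalizing utility can be bent by any increasing transformation, so utilities converge only under a suitable selection. Their selection takes its scale from a representation fixed in advance.

We ask whether the data can select a scale by themselves. There is a natural candidate. Among increasing functions with values in $[0,1]$, take one that maximizes the smallest observed gap between a chosen and a rejected alternative. This rule needs no functional form and no numeraire. Do the resulting utilities converge, and if so, to what?

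An example shows what can happen. Let $x\in[0,1]^2$ list the payoffs in two equally likely states, and let the subject be risk neutral, so that he ranks alternatives by $t=x_1+x_2$. Draw alternatives uniformly. On the open square, the fitted utilities converge almost surely to
\[
\tfrac12\, t^{4/3}\quad\text{for } t\leq 1,
\qquad\qquad
1-\tfrac12\,(2-t)^{4/3}\quad\text{for } t\geq 1 .
\]
The limit represents the right preference, but it is S-shaped. The same function answers a second question, which makes no mention of utility: how much better must $x$ be than $y$ before every rationalization agrees that it is better? Measured on this scale, the required gap after $k$ choices is asymptotically $\frac29(2k)^{-1/3}\log k$. It is the same throughout the open square, as long as $x$ does not dominate $y$.

We prove three groups of results. Throughout, alternatives are drawn independently from a continuous positive density $f$ on a polytope of dimension $d\geq2$ that has a best and a worst element. The first two groups assume that the preference has a continuously differentiable representation $u$ with positive partial derivatives.

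The first group concerns utility. Define
\[
v(x)=\int_{\min u}^{u(x)}\left(\int_{\{u=t\}}\frac{f^2}{\partial_1u\cdots\partial_du}\,\frac{d\sigma}{|\nabla u|}\right)^{1/(d+1)}dt,
\]
where $\sigma$ is surface measure. This function does not depend on the choice of $u$. Every sequence of utilities with asymptotically maximal margin converges to $v/\max v$, uniformly on compact subsets of the interior (Theorem~\ref{thm:utility}). So do monotone logit estimates whose precision parameter grows fast enough.

The second group concerns preferences. On compact subsets of the interior, the rankings shared by all rationalizations behave like a semiorder with utility $v$ and just noticeable difference
\[
\tau_k\sim\frac{d-1}{d+1}\cdot\frac{\log k}{(2k)^{1/(d+1)}} .
\]
All pairs with a gap above $(1+\ep)\tau_k$ are eventually ranked. A given pair with a gap below $(1-\ep)\tau_k$ is unranked with high probability, unless dominance ranks it (Theorem~\ref{thm:threshold}). As a consequence we find the diameter of the set of rationalizations on any interior box, including the leading constant (Theorem~\ref{thm:diameter}).

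The third result shows that continuity and monotonicity, which suffice to learn the preference, do not suffice here. For a residual set of continuous and strictly increasing utilities, the fitted utility of every interior alternative has lower limit $0$ and upper limit $1$ (Theorem~\ref{thm:generic}).

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses them. Section~\ref{sec:general} states the two estimates on which they rest. Proofs are in the appendices.

\subsection*{Literature Review}
The closest work is by \citet{CEL18,CEL21,CEL23}, who follow the study of demand data by \citet{MC78}. The first paper proves that the diameter of the set of monotone rationalizations tends to zero, and gives no rate. The second allows random questions and errors, and bounds sample sizes through the VC dimension. That dimension is infinite for the class of all monotone preferences considered here. The third recovers utilities under a normalization chosen beforehand, such as the certainty equivalent. We fix only the range of the utility, and obtain the scale as a limit. Our assumptions on the subject are stronger than in much of that work, since he is smooth and never errs.

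Bounding a preference by chains of observed choices is classical; see \citet{Varian}, \citet{HPZ} and \citet{NOQ}. Our Lemma~\ref{lem:finite} is a version of these arguments. Fitting rankings by large margins is standard in machine learning \citep{HGO}. Measuring utility in just noticeable differences goes back to \citet{Edgeworth}, and semiorders to \citet{Luce}. Utility scales shaped by the distribution of alternatives appear in the evolutionary models of \citet{Robson} and \citet{Netzer}. \citet{Song} show that the distribution of scores fitted to complete rankings is dictated by the loss function. The function $v$ differs from these scales in that it depends on how indifference surfaces cut the dominance order.

Mathematically, our problem is closest to the random graph order, which is the transitive closure of a random subset of a finite linear order. The constant $e$ in its height was found by \citet{Newman}; see also \citet{BB} and the survey by \citet{Foss}. \citet{PT} found a logarithmic threshold for reachability in it, and \citet{BG} showed that its continuum limits are semiorders. We borrow the branching-process viewpoint of this literature, and the exponential first-moment bound of \citet{Kingman}. Those theorems do not apply directly, because in our model no alternative is sampled twice, and observations connect only through dominance in $\R^d$. That geometry produces the exponent $1/(d+1)$, the factor $d-1$, and the function $v$. For chains formed by dominance alone, the continuum limit is instead the solution of a Hamilton--Jacobi equation \citep{Calder}.

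\section{Model}\label{sec:model}

\subsection{Definitions and notation}
For $x,y\in\R^d$, write $x\geq y$ if $x_j\geq y_j$ for all $j$, and $x\gg y$ if all these inequalities are strict. Distances are in the maximum norm. Let $\zero=(0,\dots,0)$ and $\one=(1,\dots,1)$.

The set of alternatives is a convex polytope $X$ with nonempty interior $X^\circ$, where
\[
d\geq 2\qquad\text{and}\qquad\{\zero,\one\}\subseteq X\subseteq[0,1]^d .
\]
The cube describes consumption bundles. The set $\{0\leq x_1\leq\dots\leq x_d\leq1\}$ describes lotteries over $d+1$ ranked prizes: $x_j$ is the probability of winning one of the $j$ best, and $\geq$ is first-order stochastic dominance. Products of such sets describe Anscombe--Aumann acts with finitely many states and prizes.

A \df{preference} is a complete and transitive relation $\succeq$ on $X$. It is \df{continuous} if it is closed in $X\times X$, and \df{strictly monotone} if $x\gg y$ implies $x\succ y$. A function $w$ is \df{increasing} if $x\geq y$ implies $w(x)\geq w(y)$, and \df{strictly increasing} if, in addition, the inequality is strict for $x\neq y$. Let $\U$ be the set of continuous and strictly increasing functions on $X$, with the uniform metric.

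A function is \df{regular} if it is continuously differentiable on a neighborhood of $X$ and all its partial derivatives are positive on $X$. A preference is \df{regular} if it has a regular representation. Examples are expected utility with a strictly increasing index, and Cobb--Douglas or CES preferences on a box of strictly positive bundles.

\subsection{The experiment}
The subject's preference $\succeq^*$ is represented by some $u\in\U$. The experimenter fixes a probability measure $\mu$ with a continuous and strictly positive density $f$ on $X$. Each question consists of two draws from $\mu$, and all draws are independent. Level sets of $u$ have measure zero, so ties almost surely never occur. The $i$th \df{observation} is the pair $(a_i,b_i)$, where $a_i$ is chosen, $b_i$ is rejected, and $u(a_i)>u(b_i)$.

\subsection{Rationalizations and margins}
Let $\Pk$ be the set of continuous and strictly monotone preferences with $a_i\succeq b_i$ for all $i\leq k$. Its members are the \df{rationalizations}. They need not be regular. Our results are unchanged if one requires $a_i\succ b_i$.

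Let $\W$ be the set of increasing functions from $X$ to $[0,1]$. The \df{margin} of $w\in\W$, and the maximal margin, are
\[
\gamma_k(w)=\min_{i\leq k}\,[w(a_i)-w(b_i)],\qquad \gamma_k^*=\sup_{w\in\W}\gamma_k(w).
\]
A sequence $w_k\in\W$ has \df{asymptotically maximal margin} if $\gamma_k(w_k)/\gamma_k^*\to1$.

\section{Results}\label{sec:results}

\subsection{Chains}
Margins and rationalizations are governed by the same object. A \df{chain of length $m\geq1$ from $x$ to $y$} is a list of observations $i_1,\dots,i_m$ with
\[
x\geq a_{i_1},\quad b_{i_1}\geq a_{i_2},\quad\dots,\quad b_{i_{m-1}}\geq a_{i_m},\quad b_{i_m}\geq y .
\]
Since $u$ falls along a chain, its observations are distinct. Let $H_k(x,y)$ be the greatest length of a chain from $x$ to $y$ among the first $k$ observations, or $0$ if there is none. Let $H_k=H_k(\one,\zero)$.

\begin{lemma}\label{lem:finite}
\leavevmode
\begin{enumerate}
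\item $\gamma^*_k=1/H_k$, and this margin is attained by $H_k(\cdot,\zero)/H_k$. The supremum of $\gamma_k$ over $\W\cap\U$ is also $\gamma_k^*$.
\item If $x\geq y$ or $H_k(x,y)\geq1$, then every rationalization has $x\succeq y$. Otherwise, some rationalization has $y\succ x$ and $a_i\succ b_i$ for all $i\leq k$.
\end{enumerate}
\end{lemma}

So one utility of maximal margin counts the observed steps that lead down from an alternative. Sequences with asymptotically maximal margin can also be taken continuous and strictly increasing.

\subsection{Utility functions}
For a regular function $w$, let
\[
q_w=\frac{f}{\partial_1w\cdots\partial_dw},
\]
and let $A_w$ be the density of the image of the measure $q_w\,d\mu$ under $w$. That is,
\begin{equation}\label{eq:A}
\int_X g(w(x))\,q_w(x)\,\mu(dx)=\int_{w(\zero)}^{w(\one)}g(t)A_w(t)\,dt
\end{equation}
for all bounded Borel $g$. By the coarea formula, $A_w(t)=\int_{\{w=t\}}fq_w\,|\nabla w|^{-1}d\sigma$. If $u$ is a regular representation of $\succeq^*$, the \df{chain utility} is
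\[
v(x)=\int_{u(\zero)}^{u(x)}A_u(t)^{1/(d+1)}\,dt .
\]
It represents $\succeq^*$, has continuous positive partial derivatives on $X^\circ$, and is the same for all regular representations (Lemma~\ref{lem:rep}). We write
\[
V=v(\one),\qquad n_k=(2k)^{1/(d+1)},\qquad \kappa=\frac{e}{d+1},\qquad \tau_k=(d-1)\frac{\log n_k}{n_k}.
\]

\begin{theorem}\label{thm:utility}
Let $\succeq^*$ be regular. Almost surely:
\begin{enumerate}
\item $n_k\gamma_k^*\to 1/(\kappa V)$;
\item every sequence with asymptotically maximal margin converges to $v/V$, uniformly on compact subsets of $X^\circ$.
\end{enumerate}
\end{theorem}

The experimenter need not maximize the margin on purpose.

\begin{corollary}\label{cor:logit}
Let $\succeq^*$ be regular, and let $\beta_k/(n_k\log k)\to\infty$. Suppose that $w_k$ maximizes the logit likelihood $\prod_{i\leq k}\bigl(1+e^{-\beta_k[w(a_i)-w(b_i)]}\bigr)^{-1}$ over $\W$. Then almost surely $w_k\to v/V$, uniformly on compact subsets of $X^\circ$.
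\end{corollary}

\subsection{Revealed preference}
The next result says that the resolution of the experiment is constant when it is measured in units of $v$.

\begin{theorem}\label{thm:threshold}
Let $\succeq^*$ be regular, $K\subseteq X^\circ$ compact, and $\ep\in(0,1)$.
\begin{enumerate}
\item Almost surely, the following holds for all large $k$. For all $x,y\in K$ with $v(x)-v(y)\geq(1+\ep)\tau_k$, every member of $\Pk$ has $x\succ y$.
\item There is a constant $C$ with the following property. For all $k$, and all $x,y\in K$ with $x\not\geq y$ and $v(x)-v(y)\leq(1-\ep)\tau_k$,
\[
\Pr\bigl(\text{some member of $\Pk$ has } y\succ x\bigr)\geq1-Cn_k^{-\ep(d-1)/2}.
\]
\end{enumerate}
\end{theorem}

The conclusion of part (2) is for each given pair. Pairs selected after seeing the data, such as the observations themselves, can be ranked at much smaller gaps.

To measure the size of $\Pk$ we use the Hausdorff distance, which metrizes closed convergence on $X$, in a localized form. Let $\delta_K(\succeq,\succeq')$ be the least $h$ such that each pair in $K\times K$ that belongs to one of the two relations is within distance $h$ of a pair that belongs to the other. Let $\diam_K\Pk$ be the supremum of $\delta_K$ over $\Pk\times\Pk$.

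\begin{theorem}\label{thm:diameter}
Let $\succeq^*$ be regular, and let $K\subseteq X^\circ$ be a product of nondegenerate compact intervals. Almost surely,
\[
\lim_{k\to\infty}\frac{\diam_K\Pk}{\tau_k}=\frac1{\nu_K},\qquad\text{where }\ \nu_K=\min_{x\in K}\sum_{j=1}^d\partial_jv(x).
\]
\end{theorem}

\subsection{Preferences that are not regular}
For every $u\in\U$, the strict rankings on $X^\circ$ are eventually learned. Indeed, the observations are almost surely dense in $\{(a,b):u(a)>u(b)\}$. So if $x,y\in X^\circ$ and $x\succ^*y$, some observation has $x\gg a_i$ and $b_i\gg y$. The fitted utilities can nevertheless behave as badly as their range allows.

\begin{theorem}\label{thm:generic}
The space $\U$ is completely metrizable, and it has a dense $G_\delta$ subset with the following property. If $u$ belongs to this subset, then almost surely every sequence $w_k$ with asymptotically maximal margin satisfies
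\[
\liminf_k w_k(x)=0\quad\text{and}\quad\limsup_k w_k(x)=1\qquad\text{for all }x\in X^\circ .
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

\subsection{Where the constants come from}
This paragraph is a heuristic guide to the proofs. Take interior alternatives with a small gap $T=v(x)-v(y)$. The probability that two draws $z,z'$ satisfy $x\succeq^*z\geq z'\succeq^*y$ is about $T^{d+1}/(d+1)!$. So $v$ is the scale on which dominance links are equally frequent at all levels. Write $n=n_k$ and $p=m(d+1)+d-1$. The expected number of chains of length $m$ from $x$ to $y$ is then about
\[
q_v(x)\,q_v(y)\,n^{1-d}\,\frac{(nT)^p}{p!}.
\]
The sum over $m$ is of order $n^{1-d}e^{nT}$, which passes through $1$ at $T=\tau_k$. For much larger $T$, the terms become small at $p\approx enT$, that is, at $m\approx\kappa nT$. The main work is to show that chains exist when these expectations suggest that they do.

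\subsection{The role of transitivity}
Consistency does not require transitivity, and \citet{CEL21} do not assume it. Transitivity does affect speed. Suppose that the experimenter combines each observation with dominance, but never with another observation. To rank interior alternatives with gap $T$ under a regular preference, she needs an observation with $a_i$ within $O(T)$ of $x$ and $b_i$ within $O(T)$ of $y$. This takes on the order of $T^{-2d}$ questions. By Theorem~\ref{thm:threshold}, chains reduce the number to the order of $\bigl(T^{-1}\log (1/T)\bigr)^{d+1}$.

\subsection{On the meaning of $v$}
The chain utility measures how easily the experiment separates alternatives. Theorem~\ref{thm:utility} gives
\[
\frac{\tau_k}{V}\sim\frac{e(d-1)}{(d+1)^2}\,\gamma_k^*\log k ,
\]
so for a regular preference both the scale $v/V$ and the threshold on that scale can be estimated without knowing $f$. But $v$ should not be read as intensity of preference, because the experimenter can give it almost any shape.

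\begin{proposition}\label{prop:design}
Let $\succeq^*$ be regular, and let $w$ be a continuous representation with $w(\zero)=0$ and $w(\one)=1$. For every $\ep>0$ there is a continuous positive density $f$ for which $\sup_X|v/V-w|<\ep$.
\end{proposition}

\subsection{The boundary}
The restriction to the interior is needed. On the cube, if $x_1=0$ then $H_k(x,\zero)=0$ for all $k$, so the utility in Lemma~\ref{lem:finite} does not converge to $v/V$ on that face. The corners are also slow. For small $c$, it is likely that no question has both alternatives within $ck^{-1/(2d)}$ of $\zero$. For a regular preference, no chain then starts in a neighborhood of $\zero$ whose radius is of that order.

\section{General Results on Chains}\label{sec:general}

The theorems follow from two estimates. The first shows that chains cannot be too long, and rarely cross a small gap.

\begin{proposition}\label{prop:upper}
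Let $w$ be a regular representation of $\succeq^*$ with $A_w\leq1$. Let $\theta>1$ and $\theta^{-(d+1)}<\rho<1$. There is $C$ such that for all large $k$, all $x,y\in X$ and all $m\geq1$,
\[
\Pr\bigl(H_k(x,y)\geq m\bigr)\leq C\rho^m\,n_k^{1-d}\,e^{\theta n_k[w(x)-w(y)]}.
\]
\end{proposition}

The second produces chains between all pairs at once.

\begin{proposition}\label{prop:lower}
Let $\succeq^*$ be regular, $K\subseteq X^\circ$ compact, and $\ep\in(0,1)$. Almost surely, for all large $k$, all $x,y\in K$ with $v(x)-v(y)\geq(1+\ep)\tau_k$ satisfy
\[
H_k(x,y)\geq1+(1-\ep)\,\kappa\, n_k\bigl[v(x)-v(y)-(1+\ep)\tau_k\bigr].
\]
\end{proposition}

\appendix

\section{Preliminaries, and Proofs of Lemma~\ref{lem:finite} and Proposition~\ref{prop:design}}

In the appendices, $c$ and $C$ are positive constants whose values may change from line to line. They never depend on $k$.

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
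Let $\pi(z,z')=\max_j(z_j-z'_j)^+$. This function is continuous, increasing in $z$, decreasing in $z'$, and zero exactly when $z\leq z'$.

(1) Summing along a longest chain gives, for $w\in\W$,
\begin{equation}\label{eq:margin}
w(x)-w(y)\geq\gamma_k(w)H_k(x,y)\qquad\text{whenever }H_k(x,y)\geq1 .
\end{equation}
Hence $\gamma_k^*\leq1/H_k$. The function $h=H_k(\cdot,\zero)/H_k$ lies in $\W$, and it attains this bound because $H_k(a_i,\zero)\geq H_k(b_i,\zero)+1$.

Let $P=\{a_i,b_i:i\leq k\}$, and let $\eta$ be the least positive value of $\pi$ on $P\times P$. The function $z\mapsto\max_{p\in P}h(p)(1-\pi(p,z)/\eta)^+$ is continuous, lies in $\W$, and equals $h$ on $P$. Mixing it with a small weight on $\frac1d\sum_jz_j$ gives members of $\W\cap\U$ with margin arbitrarily close to $\gamma^*_k$.

(2) If $x\geq y$, then $(1-\eta)x+\eta\one\gg(1-\eta)y$ for $\eta\in(0,1)$, and both points are in $X$. By continuity, every rationalization has $x\succeq y$. The case $H_k(x,y)\geq1$ follows by transitivity.

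Suppose that $x\not\geq y$ and $H_k(x,y)=0$. Let $P'$ consist of $x$ and of each $b_i$ such that $i$ is the last observation of a chain from $x$. Put $g(z)=\min_{p\in P'}\pi(z,p)$. Then $g(x)=0<g(y)$, and $g(a_i)=0$ implies $g(b_i)=0$. Let $\eta$ be the least positive value of $g$ on $P\cup\{y\}$. The function $u+C\min\{1,g/\eta\}$ lies in $\U$ and ranks each $a_i$ strictly above $b_i$. For large $C$ it ranks $y$ strictly above $x$.
\end{proof}

\begin{lemma}\label{lem:boundary}
Let $w$ be regular. Each level set of $w$ meets $\partial X$ in a set of zero $(d-1)$-dimensional measure. Uniformly in $t$, as $h\to0$, the set $\{t-h<w\leq t\}$ has volume $O(h)$, and its part within distance $O(h)$ of $\partial X$ has volume $O(h^2)$.
\end{lemma}

\begin{proof}
A linear function with all coefficients positive is maximized on $X$ only at $\one$. One with all coefficients negative is maximized only at $\zero$. Since $d\geq2$, neither defines a facet. So the normal of each facet has a zero coordinate or two coordinates of opposite signs, and the facet is parallel to a nonzero vector $\xi\geq\zero$. The derivative of $w$ in direction $\xi$ is bounded below by a positive constant. A line in that direction therefore meets a level set at most once, and meets $\{t-h<w\leq t\}$ in a segment of length $O(h)$. Apply Fubini's theorem along these lines: in the facet, in $X$, and in a slab of width $O(h)$ around the facet.
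\end{proof}

\begin{lemma}\label{lem:rep}
Let $u$ be a regular representation of $\succeq^*$.
\begin{enumerate}
\item $A_u$ has a continuous version, which is positive on $(u(\zero),u(\one))$.
\item The function $v$ does not depend on the choice of $u$.
\item For $\eta>0$ let $w_\eta(x)=\int_{u(\zero)}^{u(x)}\max\{A_u(t),\eta\}^{1/(d+1)}dt$. Then $w_\eta$ is a regular representation, $A_{w_\eta}\leq1$, and $w_\eta(\one)\to V$ as $\eta\to0$. If $K\subseteq X^\circ$ is compact and $\eta$ is small, then $w_\eta-v$ is constant on $K$, and $A_{w_\eta}=1$ on $[\min_Kw_\eta,\max_Kw_\eta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $x=(x',x_d)$, and let $[\alpha(x'),\beta(x')]$ be the section of $X$ over $x'$. Changing variables from $x_d$ to $t=u(x)$ gives
\[
A_u(t)=\int 1\{u(x',\alpha(x'))<t<u(x',\beta(x'))\}\;\frac{fq_u}{\partial_du}\bigl(x',x_d(x',t)\bigr)\,dx',
\]
where $x_d(x',t)$ solves $u=t$. The integrand is bounded. By Lemma~\ref{lem:boundary}, it is continuous at any given $t$ for almost every $x'$. So $A_u$ is continuous. If $u(\zero)<t<u(\one)$, the level set contains a point of $X^\circ$, and the integrand is positive on an open set.

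(2) If $w$ is another regular representation, then $w=\psi\circ u$. Restricting both functions to the diagonal shows that $\psi$ is continuously differentiable with $\psi'>0$. We have $q_w=q_u/\psi'(u)^d$, so \eqref{eq:A} gives
\begin{equation}\label{eq:transform}
A_w(\psi(t))=A_u(t)/\psi'(t)^{d+1}.
\end{equation}
The claim follows by a change of variables.

(3) By \eqref{eq:transform}, $A_{w_\eta}$ equals $A_u/\max\{A_u,\eta\}$ at the corresponding level. For the last claim, take $\eta$ below the minimum of $A_u$ on $[\min_Ku,\max_Ku]$. The other claims are immediate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Write $w=\psi\circ u$ with $u$ regular. After a uniform approximation that keeps the endpoint values, we may assume that $\psi$ is continuously differentiable with $\psi'>0$. Let $A^0$ be the function $A_u$ computed with $f\equiv1$. Take $f$ proportional to $\chi\circ u$, where $\chi^2=(\psi')^{d+1}/(A^0+\eta)$. Then $A_u$ is proportional to $\chi^2A^0$, so $A_u^{1/(d+1)}$ is proportional to $\psi'\cdot(A^0/(A^0+\eta))^{1/(d+1)}$. This converges to $\psi'$ in $L^1$ as $\eta\to0$. Hence $v/V\to w$ uniformly.
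\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}

Write $n=n_k$, $q=q_w$ and $\lambda=\theta n$. The function $q$ is bounded above and away from zero. We claim that, uniformly in $x,y\in X$,
\begin{equation}\label{eq:laplace}
\begin{aligned}
\int_{a\leq x}e^{\lambda w(a)}\mu(da)&\leq(1+o(1))\,\lambda^{-d}q(x)e^{\lambda w(x)},\\
\int_{b\geq y}e^{-\lambda w(b)}\mu(db)&\leq(1+o(1))\,\lambda^{-d}q(y)e^{-\lambda w(y)}.
\end{aligned}
\end{equation}
For the first bound, substitute $a=x-\zeta/\lambda$ with $\zeta\geq\zero$. Where $a\in X$, the function $f(a)e^{-\lambda[w(x)-w(a)]}$ is at most $Ce^{-c\sum_j\zeta_j}$. On bounded sets of $\zeta$ it differs from $f(x)e^{-\nabla w(x)\cdot\zeta}$ by $o(1)$, since $f$ and $\nabla w$ are uniformly continuous. The integral of the latter function over $\R^d_+$ is $q(x)$. The second bound is symmetric.

Define a positive operator by
\[
(\mathcal T\varphi)(x)=n^{d+1}\iint 1\{a\leq x,\ w(b)<w(a)\}\,\varphi(b)\,\mu(db)\,\mu(da).
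\]
An observation has law $2\cdot1\{w(a)>w(b)\}\,\mu(da)\mu(db)$. The observations in a chain are distinct, and $2k=n^{d+1}$. So the expected number of chains of length $m$ from $x$ to $y$ is at most $(\mathcal T^m\iota_y)(x)$, where $\iota_y(b)=1\{b\geq y\}$.

Let $\varphi=qe^{\lambda w}$. By \eqref{eq:A} and $A_w\leq1$,
\[
\int_{w(b)<w(a)}\varphi(b)\,\mu(db)\leq\lambda^{-1}e^{\lambda w(a)}.
\]
With \eqref{eq:laplace}, this gives $\mathcal T\varphi\leq(1+o(1))\theta^{-(d+1)}\varphi\leq\rho\varphi$ for large $k$. Next, bound $1\{w(b)<w(a)\}$ by $e^{\lambda[w(a)-w(b)]}$ and use both parts of \eqref{eq:laplace}:
\[
\mathcal T\iota_y\leq Cn^{d+1}\lambda^{-2d}e^{-\lambda w(y)}\varphi\leq Cn^{1-d}e^{-\lambda w(y)}\varphi .
\]
Therefore $(\mathcal T^m\iota_y)(x)\leq C\rho^{m-1}n^{1-d}e^{\lambda[w(x)-w(y)]}$. Sum over all lengths that are at least $m$, and apply Markov's inequality. \qed

\section{Proof of Proposition~\ref{prop:lower}}

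We follow the alternatives reachable from $x$ down through thin bands of utility. The rejected alternative in an observation can lie anywhere along an indifference surface. For this reason we need to track only the measure of the reachable set, and not its shape.

\subsection{Setup}
Let $K'\subseteq X^\circ$ be a compact neighborhood of $K$. By Lemma~\ref{lem:rep}, fix a regular representation $w$ such that $w-v$ is constant on $K'$ and $A_w=1$ on $I=[\min_{K'}w,\max_{K'}w]$. Write $q=q_w$.

Let $N$ be a Poisson variable with mean $k-k^{2/3}$, independent of the data. Then $\Pr(N>k)\leq e^{-ck^{1/3}}$. In this appendix only, put
\[
n=\bigl(2(k-k^{2/3})\bigr)^{1/(d+1)},
\]
so that $n/n_k\to1$. The first $N$ observations form a Poisson process $\Xi$ on $\{(a,b):w(a)>w(b)\}$ with intensity $n^{d+1}\mu\otimes\mu$. We construct chains in $\Xi$.

The \df{size} of a Borel set $D\subseteq X$ is $|D|=n^d\mu(D)$. Let
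\[
\ell=\log n,\qquad M_-=\ell^{3/2},\qquad M_+=n^{d-1}/\log\ell .
\]

\subsection{Crossing one band}

\begin{lemma}\label{lem:band}
Fix an integer $r\geq1$ and a number $L>0$, and let $p=r(d+1)$. There is $c>0$ such that the following holds for all large $n$, uniformly in $t$ and $D$. Let $[t-L/n,t]\subseteq I$ and $S=\{t-L/n<w\leq t\}$. Let $D\subseteq\{w>t\}$ be a Borel set of size $M\in[M_-,M_+]$. Let $D'$ be the set of $z\in S$ such that there is a chain of length $r$ to $z$, with first chosen alternative in $D$ and all rejected alternatives in $S$. Then
\[
\Pr\Bigl(|D'|\geq\frac{L^p}{2\,p!}\,M\Bigr)\geq1-e^{-c\ell^{3/2}}.
\]
\end{lemma}

\begin{proof}
Call $s(z)=n(t-w(z))$ the depth of $z$. For a set $E$, let $E[s]$ be its part at depth less than $s$. Let $(JF)(s)=\int_0^sF$, and put
\[
G_j(s)=\frac{s^{j(d+1)}}{(j(d+1))!},\qquad\text{so that}\quad G_0=1,\quad J^{d+1}G_j=G_{j+1}.
\]
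Set $\alpha_0=0$ and $\alpha_{j+1}=G_1(L)\alpha_j+\alpha$, where $\alpha>0$ is so small that $\alpha_r\leq G_r(L)/2$.

Starting from $D_0=D$, we build disjoint sets $D_1,\dots,D_r\subseteq S$. Each point of $D_{j+1}$ will lie below $b$ for some observation $(a,b)\in D_j\times S$. We will also have
\begin{equation}\label{eq:induction}
|D_j[s]|\geq M\bigl(G_j(s)-\alpha_j\bigr)\ \text{ for all }s\in[0,L],\qquad |D_j|\leq MG_j(L).
\end{equation}
This holds for $j=0$. Since $D_r\subseteq D'$, it is enough to show that each step fails with conditional probability at most $Ce^{-cM}$.

Suppose that $D_0,\dots,D_j$ have been built by examining $\Xi$ on $(D_0\cup\dots\cup D_{j-1})\times S$, and condition on what has been seen. The set $D_j$ is now fixed, and $D_j\times S$ is disjoint from the examined region. A Poisson process is independent on disjoint sets. Applying this at each of the steps so far, we see that $\Xi$ is still Poisson on $D_j\times S$, with its original intensity. The rejected alternatives of these observations form a Poisson process $\Pi$ on $S$ with intensity
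\[
n\,|D_j[s(b)]|\,\mu(db)\ \geq\ nMF(s(b))\,\mu(db),\qquad F=(G_j-\alpha_j)^+ .
\]
Let
\[
E=\{z\in S\setminus(D_1\cup\dots\cup D_j): z\leq b\text{ for some }b\in\Pi\}.
\]
All error terms below are uniform in $t$, $M$, $s$, $z$ and the conditioning.

\smallskip
\emph{Step 1: the mean of $|E[s]|$.} Let $R=L/\min_{i,x}\partial_iw(x)$. If $z,b\in S$ and $z\leq b$, then $b\in z+[0,R/n]^d$. Call $z\in S$ \df{good} if this cube lies in $X$ and $z\notin D_1\cup\dots\cup D_j$. By Lemma~\ref{lem:boundary} and \eqref{eq:induction}, $\mu(S)=O(1/n)$, and the points of $S$ that are not good have measure $O(n^{-2})+O(M_+n^{-d})=o(1/n)$.

For good $z$, substitute $b=z+\zeta/n$ with $\zeta\in[0,R]^d$. Then $f(b)=f(z)+o(1)$ and $s(b)=s(z)-\nabla w(z)\cdot\zeta+o(1)$. The conditions $b\in S$ and $\nabla w(z)\cdot\zeta\leq s(z)$ agree outside a set of $\zeta$ of volume $o(1)$. Hence
\begin{align*}
n^d\int_{b\in S,\ b\geq z}F(s(b))\,\mu(db)
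&=f(z)\int_{\zeta\geq\zero,\ \nabla w(z)\cdot\zeta\leq s(z)}F\bigl(s(z)-\nabla w(z)\cdot\zeta\bigr)\,d\zeta+o(1)\\
&=q(z)\,(J^dF)(s(z))+o(1).
\end{align*}
The last equality follows on replacing each $\zeta_i$ by $\zeta_i/\partial_iw(z)$.

So the number of points of $\Pi$ above a good $z$ is Poisson, with mean at least $Mn^{1-d}[q(z)(J^dF)(s(z))-o(1)]$. Since $Mn^{1-d}\leq1/\log\ell\to0$, it follows that
\[
\Pr(z\in E)\geq Mn^{1-d}\bigl[q(z)(J^dF)(s(z))-o(1)\bigr].
\]
By \eqref{eq:A} and $A_w=1$ on $I$,
\[
\int_{S[s]}q(z)(J^dF)(s(z))\,\mu(dz)=n^{-1}(J^{d+1}F)(s).
\]
Integrating over the good points of $S[s]$, we obtain
\begin{equation}\label{eq:mean}
\E|E[s]|\geq M\bigl(g(s)-o(1)\bigr),\qquad g(s)=G_{j+1}(s)-\alpha_jG_1(L).
\end{equation}

\smallskip
\emph{Step 2: concentration.} Fix $s$ and let $Y=|E[s]|$. For $m\in\mathbf Z^d$, let $Y_m$ be the size of the part of $E[s]$ in the cube $\frac Rn(m+[0,1)^d)$. Then $Y=\sum_mY_m$ and $0\leq Y_m\leq B$, where $B=R^d\max f$. The variable $Y_m$ depends only on the points of $\Pi$ in $\frac Rn(m+[0,2)^d)$. So the $Y_m$ are independent within each of the $2^d$ classes of $m$ modulo $2$.

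For independent nonnegative variables, the inequality $e^{-y}\leq1-y+y^2/2$ and Chernoff's method give
\[
\Pr\Bigl(\sum Y_m\leq\E\sum Y_m-h\Bigr)\leq\exp\Bigl(-\frac{h^2}{2\sum\E Y_m^2}\Bigr).
\]
Apply this to each class, with $h=2^{-d}\delta\,\E Y$ and $\sum\E Y_m^2\leq B\,\E Y$. We get
\begin{equation}\label{eq:conc}
\Pr\bigl(Y\leq(1-\delta)\E Y\bigr)\leq2^d\exp\Bigl(-\frac{\delta^2\,\E Y}{2\cdot4^dB}\Bigr).
\end{equation}
We claim that $Y\geq M(g(s)-\alpha/2)$ except with probability $Ce^{-cM}$. This is trivial if $g(s)\leq\alpha/2$. Otherwise \eqref{eq:mean} gives $\E Y\geq M(g(s)-\alpha/4)\geq M\alpha/4$ for large $n$. The claim then follows from \eqref{eq:conc} with $\delta=\alpha/(4G_{j+1}(L))$.

Apply the claim on a fixed finite grid in $[0,L]$ that contains both endpoints, and between whose consecutive points $g$ rises by at most $\alpha/2$. Since $|E[s]|$ is increasing in $s$, we find that, except with probability $Ce^{-cM}$,
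\[
|E[s]|\geq M(g(s)-\alpha)=M\bigl(G_{j+1}(s)-\alpha_{j+1}\bigr)\qquad\text{for all }s\in[0,L].
\]

\smallskip
\emph{Step 3: trimming.} The map $s\mapsto|E[s]|$ is continuous. Let $s^*$ be the largest $s\in[0,L]$ with $|E[s]|\leq MG_{j+1}(L)$, and set $D_{j+1}=E[s^*]$. For $s\leq s^*$ we have $D_{j+1}[s]=E[s]$. For $s>s^*$ we have $|D_{j+1}[s]|=MG_{j+1}(L)$. So \eqref{eq:induction} holds for $j+1$.
\end{proof}

\subsection{Joining two alternatives}
By Stirling's formula, we can fix $r$ so large that, with $p=r(d+1)$ and $L'=(2\,p!)^{1/p}$,
\[
\Gamma:=\frac{p^p}{2\,p!}\geq e^{p/(1+\ep/4)}\qquad\text{and}\qquad\frac r{L'}\geq(1-\ep/2)\kappa .
\]
We use Lemma~\ref{lem:band} in two ways. With $L=p$ it multiplies size by $\Gamma$. With $L=L'$ it preserves size. In both cases it adds $r$ observations to the chains.

Fix $x,y\in K'$ with
\[
\Delta:=n[w(x)-w(y)]\ \geq\ \Delta_0:=(1+\ep/2)(d-1)\ell .
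\]
We claim that, except with probability $Cne^{-c\ell^{3/2}}$, the process $\Xi$ contains a chain from $x$ to $y$ of length at least
\begin{equation}\label{eq:length}
1+(1-\ep/2)\kappa(\Delta-\Delta_0).
\end{equation}
The constants will not depend on $x$ and $y$.

Let $h=\ell^{4/5}$ and $t_0=w(x)-h/n$. The set $\{a\leq x:w(a)>t_0\}$ contains a cube of side $ch/n$. Its size is therefore at least $ch^d$, which exceeds $M_-$ for large $n$ because $d\geq2$. Start with a subset of size $M_-$.

Going down from level $t_0$, apply Lemma~\ref{lem:band} to consecutive bands, using the output of each band as the input of the next. First use $N_1=\lceil\log(M_+/M_-)/\log\Gamma\rceil$ bands with $L=p$. After the $i$th, trim the output to size $\min\{\Gamma^iM_-,M_+\}$, for instance by intersecting it with a half-space $\{z_1\leq\text{const}\}$. Then use $N_2=\lceil(\Delta-\Delta_0)/L'\rceil$ bands with $L=L'$, trimming to size $M_+$ each time.

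Let $t$ be the level at which the last band ends. For large $n$,
\begin{align*}
n[w(x)-t]&=h+pN_1+L'N_2\\
&\leq h+(1+\ep/4)(d-1)\ell+p+\Delta-\Delta_0+L'\ \leq\ \Delta-h .
\end{align*}
So $t\geq w(y)+h/n$, and all the levels used lie in $I$. Each application involves only observations whose rejected alternative lies in its own band. These are independent of its input. There are $O(n)$ bands, so all applications succeed except with probability $Cne^{-c\ell^{3/2}}$.

We then have a set $D\subseteq\{w>t\}$ of size $M_+$, each point of which is reached from $x$ by a chain of length $r(N_1+N_2)$. The set $Z=\{b\geq y:w(b)\leq t\}$ has size at least $ch^d$, and no observation with $w(b)\leq t$ has been examined. So the number of observations in $D\times Z$ is conditionally Poisson, with mean at least
\[
n^{d+1}\cdot M_+n^{-d}\cdot ch^dn^{-d}=\frac{ch^d}{\log\ell}\geq\ell^{3/2}
\]
for large $n$. Any such observation completes a chain from $x$ to $y$ of length at least $1+rN_2$. This proves the claim.

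\subsection{All pairs at once}
Apply the claim to all pairs in $K'\cap n^{-1}\mathbf Z^d$ with $\Delta\geq\Delta_0$. The probability that it fails for some pair, or that $N>k$, is at most $Cn^{2d+1}e^{-c\ell^{3/2}}+e^{-ck^{1/3}}$. This is summable in $k$. By the Borel--Cantelli lemma, almost surely for all large $k$, the first $k$ observations contain all these chains.

Let $x,y\in K$ satisfy $v(x)-v(y)\geq(1+\ep)\tau_k$. Round $x$ down and $y$ up to the grid. The rounded points lie in $K'$ for large $k$, and have $\Delta\geq n[v(x)-v(y)]-C$. Since $n\tau_k\sim(d-1)\ell$, for large $k$ we have
\[
\Delta-\Delta_0\geq n\bigl[v(x)-v(y)-(1+\ep)\tau_k\bigr]\geq0 .
\]
A chain between the rounded points is a chain from $x$ to $y$. The proposition follows from \eqref{eq:length}, because $(1-\ep/2)n\geq(1-\ep)n_k$ for large $k$. \qed

\section{Proofs of Theorem~\ref{thm:utility} and Corollary~\ref{cor:logit}}

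\begin{proof}[Proof of Theorem~\ref{thm:utility}]
Apply Proposition~\ref{prop:lower} along a sequence of compact sets exhausting $X^\circ$, with $\ep\to0$. Almost surely,
\begin{equation}\label{eq:liminf}
\liminf_k\frac{H_k(x,y)}{n_k}\geq\kappa[v(x)-v(y)]\qquad\text{for all }x,y\in X^\circ .
\end{equation}
Letting $x\to\one$ and $y\to\zero$ gives $\liminf H_k/n_k\geq\kappa V$.

For the reverse bound, fix $\eta,\delta\in(0,1)$. Apply Proposition~\ref{prop:upper} to $w_\eta$ from Lemma~\ref{lem:rep}, with $\theta=e$ and $\rho=e^{-(d+1)(1-\delta)}$. It gives
\[
\Pr\Bigl(H_k\geq\frac{1+\delta}{1-\delta}\,\kappa\, n_k\,w_\eta(\one)\Bigr)\leq C\exp\bigl(-\delta e\,n_k\,w_\eta(\one)\bigr),
\]
which is summable in $k$. Letting $\eta,\delta\to0$, we conclude that $H_k/n_k\to\kappa V$ almost surely. Part (1) follows from Lemma~\ref{lem:finite}.

Let $w_k$ have asymptotically maximal margin. By \eqref{eq:margin}, \eqref{eq:liminf} and part (1), all $x,y\in X^\circ$ with $v(x)>v(y)$ satisfy
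\[
\liminf_k\,[w_k(x)-w_k(y)]\geq\frac{v(x)-v(y)}V .
\]
Using $w_k(y)\geq0$ and letting $y\to\zero$ gives $\liminf w_k(x)\geq v(x)/V$. Using $w_k(x)\leq1$ and letting $x\to\one$ gives $\limsup w_k(y)\leq v(y)/V$. So $w_k\to v/V$ pointwise on $X^\circ$.

A compact subset of $X^\circ$ is covered by finitely many cubes in $X^\circ$, on each of which $v$ varies as little as we wish. On each cube, $w_k$ lies between its values at the lowest and highest corners. So the convergence is uniform on the compact set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logit}]
Compare the negative log-likelihood of $w_k$ with that of a utility of maximal margin. Keeping only the largest term of the former,
\[
\log\bigl(1+e^{-\beta_k\gamma_k(w_k)}\bigr)\leq ke^{-\beta_k\gamma_k^*}.
\]
By Theorem~\ref{thm:utility}, $\beta_k\gamma_k^*/\log k\to\infty$, so the right side tends to zero. Since $\log(1+z)\geq z/2$ on $[0,1]$, for large $k$ we get $\gamma_k(w_k)\geq\gamma_k^*-\log(2k)/\beta_k$. Thus $w_k$ has asymptotically maximal margin.
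\end{proof}

\section{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:diameter}}

Let $K'\subseteq X^\circ$ be a compact neighborhood of $K$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(1) Put $x'=x-n_k^{-1}\one$. For large $k$, uniformly over the pairs in question, $x'\in K'$ and $v(x')-v(y)\geq(1+\ep/2)\tau_k$. Proposition~\ref{prop:lower}, applied to $K'$ and $\ep/2$, gives a chain from $x'$ to $y$. By Lemma~\ref{lem:finite}, every rationalization has $x\succ x'\succeq y$.

(2) By Lemma~\ref{lem:rep}, take a regular representation $w$ with $A_w\leq1$ and $w-v$ constant on $K$. Apply Proposition~\ref{prop:upper} with $m=1$ and $\theta=(1-\ep/2)/(1-\ep)$. For large $k$,
\[
\Pr\bigl(H_k(x,y)\geq1\bigr)\leq Cn_k^{1-d}\,n_k^{(1-\ep/2)(d-1)}=Cn_k^{-\ep(d-1)/2}.
\]
Enlarge $C$ to cover the remaining $k$, and apply Lemma~\ref{lem:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diameter}]
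Fix $\ep\in(0,1)$.

\emph{Upper bound.} Let $k$ be so large that Theorem~\ref{thm:threshold}(1) holds on $K'$. Take rationalizations $\succeq$ and $\succeq'$, and $x,y\in K$ with $x\succeq y$. Then $v(y)-v(x)<(1+\ep)\tau_k$. Put $h_k=(1+2\ep)\tau_k/\nu_K$. Uniformly in $x$ and $y$, for large $k$,
\[
v(x+h_k\one)-v(y-h_k\one)\geq-(1+\ep)\tau_k+2h_k(\nu_K-o(1))\geq(1+\ep)\tau_k .
\]
So $x+h_k\one\succ'y-h_k\one$. It follows that $\diam_K\Pk\leq h_k$.

\emph{Lower bound.} Choose $x$ in the interior of $K$ with $\sum_j\partial_jv(x)<(1+\ep)\nu_K$. Since $d\geq2$, there is a nearby $y\neq x$ with the same two properties and with $v(y)=v(x)$. Neither of $x$ and $y$ dominates the other, and this remains true after small perturbations. Let $x_k$ be the point $x-s\one$ at which $v(y)-v(x_k)=(1-\ep)\tau_k$. Put $h'_k=(1-\ep)\tau_k/((1+\ep)\nu_K)$. For large $k$,
\[
v(x_k+h'_k\one)-v(y-h'_k\one)\leq-(1-\ep)\tau_k+2h'_k(1+\ep)\nu_K=(1-\ep)\tau_k .
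\]
Apply Theorem~\ref{thm:threshold}(2) twice. Except with probability $Cn_k^{-\ep(d-1)/2}$, there are rationalizations with
\[
x_k\succ y\qquad\text{and}\qquad y-h'_k\one\succ'x_k+h'_k\one .
\]
By monotonicity and transitivity, no pair within distance $h'_k$ of $(x_k,y)$ belongs to $\succeq'$. Hence $\diam_K\Pk\geq h'_k$.

The exceptional probabilities are summable along $k_j=\lceil e^{\sqrt j}\rceil$. The diameter is nonincreasing in $k$, and $\tau_{k_{j+1}}/\tau_k\to1$ uniformly for $k_j\leq k\leq k_{j+1}$. So almost surely
\[
\liminf_k\frac{\diam_K\Pk}{\tau_k}\geq\frac{1-\ep}{(1+\ep)\nu_K}.
\]
Let $\ep\to0$ along a sequence in both bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}

The idea is that making one good nearly worthless on a small box concentrates almost all of the range of $v$ on the levels that meet the box.

\begin{lemma}\label{lem:perturb}
Let $x\in X^\circ$ and $\delta>0$. The regular functions whose chain utility satisfies $v(x)/V>1-\delta$ are dense in $\U$. So are those with $v(x)/V<\delta$.
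\end{lemma}

\begin{proof}
Regular functions are dense in $\U$. Indeed, let $\omega$ be a smooth probability density with compact support in $X^\circ$. For $u\in\U$, the function
\[
z\mapsto\int u\bigl((1-\eta)z+\eta z'\bigr)\,\omega(z')\,dz'+\eta\sum_jz_j
\]
is regular, and it converges uniformly to $u$ as $\eta\to0$. So it is enough to approximate a regular $u$.

Take a closed box $Q=Q_1\times Q_2\subseteq X^\circ$, with $Q_1\subseteq\R$ and $Q_2\subseteq\R^{d-1}$, on which $u<u(x)$. Let $\chi$ be smooth, $[0,1]$-valued, supported in the interior of $Q_2$, and equal to $1$ on a smaller box. Let $\phi$ be smooth and supported in the interior of $Q_1$, with $\phi'\leq1$ everywhere and $\phi'=1$ on some interval. By rescaling $\phi$ we can make $\sup|\phi|$ as small as we wish. For $\eta\in(0,1)$, define
\[
u_\eta(z)=u\bigl(z_1-(1-\eta)\phi(z_1)\chi(z_2,\dots,z_d),\ z_2,\dots,z_d\bigr).
\]
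The first argument has derivative at least $\eta$ in $z_1$. So the inner map sends $Q$ onto itself, and it is the identity off $Q$. Fix $\phi$ with $\sup|\phi|$ small. Then, uniformly in $\eta$, the function $u_\eta$ is close to $u$, and $\partial_2u_\eta,\dots,\partial_du_\eta$ lie between positive constants. In particular $u_\eta$ is regular. Let $v_\eta$ be its chain utility, and $V_\eta=v_\eta(\one)$.

On a fixed box $Q^0$ where $\phi'=\chi=1$, we have $\partial_1u_\eta\leq C\eta$. Hence $A_{u_\eta}\geq(c/\eta)B_\eta$ almost everywhere, where $B_\eta$ is the density of the image under $u_\eta$ of Lebesgue measure on $Q^0$. We have $\int B_\eta=\operatorname{vol}Q^0$, and $B_\eta\leq C$ because $\partial_du_\eta\geq c$. Therefore
\[
V_\eta\geq c\,\eta^{-1/(d+1)}\int B_\eta^{1/(d+1)}\geq c\,\eta^{-1/(d+1)}\int B_\eta\ \longrightarrow\ \infty\qquad\text{as }\eta\to0 .
\]
On the other hand, $A_{u_\eta}=A_u$ above the level $u(x)$, so $V_\eta-v_\eta(x)$ does not depend on $\eta$. Thus $v_\eta(x)/V_\eta\to1$.

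For the second claim, take $Q$ on which $u>u(x)$. Then $v_\eta(x)$ does not depend on $\eta$, and again $V_\eta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
A continuous $u$ lies in $\U$ exactly when, for every $m$, the minimum of $u(x)-u(y)$ on the compact set $\{x\geq y,\ \|x-y\|\geq1/m\}$ is positive. So $\U$ is a $G_\delta$ subset of $C(X)$, and is completely metrizable.

Write $\Pr_u$ for probabilities when the subject's utility is $u$. For rational $x\in X^\circ$ and $m\geq2$, let $O^+_{x,m}$ be the set of $u\in\U$ such that
\[
\Pr\nolimits_u\bigl(H_k(x,\zero)/H_k>1-1/m\bigr)>1-2^{-m}\quad\text{for some }k\geq m .
\]
Define $O^-_{x,m}$ in the same way, with $H_k(\one,x)$ in place of $H_k(x,\zero)$.

These sets are open. Given $u$ and $k$, almost surely the first $k$ questions contain no ties, and then all utilities close enough to $u$ answer them in the same way. By dominated convergence, the probabilities above are continuous in $u$.

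They are also dense. If $u$ is regular, then \eqref{eq:liminf} and $H_k/n_k\to\kappa V$ give, almost surely,
\[
\liminf_k\frac{H_k(x,\zero)}{H_k}\geq\frac{v(x)}V,\qquad\liminf_k\frac{H_k(\one,x)}{H_k}\geq1-\frac{v(x)}V .
\]
So density follows from Lemma~\ref{lem:perturb} with $\delta=1/m$.

The intersection of all the sets $O^\pm_{x,m}$ is therefore a dense $G_\delta$. Let $u$ belong to it. By the Borel--Cantelli lemma, almost surely
\[
\limsup_k\frac{H_k(x,\zero)}{H_k}=\limsup_k\frac{H_k(\one,x)}{H_k}=1\qquad\text{for all rational }x\in X^\circ .
\]
If $w_k$ has asymptotically maximal margin, then $\gamma_k(w_k)H_k\to1$. By \eqref{eq:margin},
\[
\gamma_k(w_k)H_k(x,\zero)\leq w_k(x)\leq1-\gamma_k(w_k)H_k(\one,x).
\]
So $\limsup w_k(x)=1$ and $\liminf w_k(x)=0$ at all rational interior points. Every point of $X^\circ$ lies between two such points, and each $w_k$ is increasing. The conclusion therefore holds on all of $X^\circ$.
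\end{proof}

\end{document}
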